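# A Nearly Tight Bound for Entrywise Sparse Recovery from Arbitrary Johnson–Lindenstrauss Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how accurately one Johnson–Lindenstrauss (JL) transform with $n$ rows, about which nothing else is assumed, determines the individual entries of a nearly $s$-sparse signal. We answer in three settings: (i) a signal drawn from a known prior, (ii) an arbitrary fixed signal, and (iii) a worst-case transform. In settings (i) and (ii), we show that $O(s^{5/4}\log d)$ rows give the $\ell_\infty/\ell_2$ guarantee on $d$ candidate coordinates. From that point on, the error relative to the tail of the signal is at most $n^{-1/2}+s^{3/4}/n$, up to a logarithm. The classical debiasing bound has $s/n$ as its second term. In setting (iii), we construct a JL transform, with many further coordinates that act as noise, on which every decoder has error $\Omega(s^{3/4}/n)$. Thus $5/4$ is the exact exponent when the ambient dimension is unrestricted, whereas for Gaussian matrices the exponent is $1$.

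## 1 Introduction

The problem of nearly sparse recovery is to estimate the large entries of a signal $x\in\mathbb R^D$ from measurements $y=Ux\in\mathbb R^n$. We call the first $d\le D$ coordinates *candidates*. The remaining coordinates, if any, are not to be estimated, and they supply the noise $e$ in the usual model $y=U_{[d]}x_{[d]}+e$. Let $x^s$ keep only the $s$ largest candidate entries of $x$, and write
$$\sigma_s(x)=\|x-x^s\|_2,\qquad \|x\|_{\infty,d}=\max_{i\le d}|x_i|.$$

Yang, Zhang, Jin, Zhu and Zhou (2014) showed that, for a fixed signal and with high probability, their homotopy proximal mapping (HPM) algorithm returns $\bar x$ with
$$\|\bar x-x^s\|_2\lesssim \sqrt s\,\|U_{[d]}^\top e\|_\infty+\|(x-x^s)^s\|_2+\sqrt{\frac{s\log(d/s)}{n}}\,\sigma_s(x).\tag{1}$$
Here the coefficient of the full tail vanishes as $n$ grows. They also point out that (1) needs only the JL property of $U$. The bound does not involve $D$.

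However, (1) controls the large entries only in aggregate. To decide which entries are large, one wants the $\ell_\infty/\ell_2$ guarantee
$$\|\hat x-x\|_{\infty,d}\le \sigma_s(x)/\sqrt s.\tag{2}$$
Gaussian matrices give (2) with $O(s\log d)$ rows, for every $D$. We ask whether any JL transform can be used here too, if the decoder may be arbitrary and tailored to the transform.

The answer is no, and the price is a factor $s^{1/4}$, up to a logarithm. Let $N$ be the concentration parameter of the transform (Definition 1), so that $N\asymp n$ for a transform of optimal dimension. Put
$$\rho=\sqrt{\frac{\log(ed)}N}+\frac{s^{3/4}\log(ed)}N+\Big(\frac{s\log(ed)}N\Big)^2 .\tag{3}$$

**Setting I: A known prior.** For every JL transform with $N\gtrsim s\log(ed)$ and every prior supported on $\{\sigma_s\le1\}$, a posterior sample $x'$ satisfies $\|x'-x\|_{\infty,d}\lesssim\rho$ with high probability.

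**Setting II: A fixed signal.** Every such transform has a decoder that achieves $\|\hat x-x\|_{\infty,d}\lesssim\rho\,\sigma_s(x)$ with high probability, for each $x$. Hence (2) holds once $N\gtrsim s^{5/4}\log(ed)$.

**Setting III: A worst-case transform.** For $d\gtrsim s^2$ and $n\ge s$, there is a JL transform with $N\asymp n$ on which every decoder has error $\gtrsim (s^{3/4}/n)\sigma_s(x)$ for some $x$. Hence (2) requires $n\gtrsim s^{5/4}$.

The upper bounds hold for every $D$, including $D=d$. The lower bound uses a very large $D$. The decoders are not claimed to be efficient, and we do not claim that HPM attains (3).

## 2 Related Work

**Instance-level recovery.** The JL property implies the restricted isometry property (Baraniuk et al., 2008) and $\ell_2/\ell_2$ recovery of a fixed signal (Cohen et al., 2009). One more gradient step after HPM gives entrywise error $O(\sqrt{s\log d/N})\,\sigma_s(x)$, and so gives (2) for $N\gtrsim s^2\log d$. Estimating entries by $U^\top y$, as in Hsu et al. (2012), has error proportional to $\|x\|_2$ rather than to the tail. Jalal et al. (2021) analyzed the $\ell_2$ error of posterior sampling with Gaussian measurements.

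**Debiasing.** The closest published bound that applies to all JL transforms is that of the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; see the introduction of Javanmard and Montanari, 2018). When the candidate part of $x$ is exactly $s$-sparse, it gives relative error $\sqrt{\log d/N}+s\log d/N$. For $N\ge s^{5/4}\log d$, our bound replaces $s$ by $s^{3/4}$ and allows an arbitrary tail. Cai and Guo (2017) showed that $s\log d/n$ is necessary for Gaussian designs of *unknown* covariance. In our lower bound the decoder knows the law of the matrix.

**Entrywise recovery for special ensembles.** Count-Sketch achieves (2) with $O(s\log d)$ rows (Charikar et al., 2002). For Gaussian designs, near-linear sample sizes suffice by leave-one-out arguments or by splitting the rows (Javanmard and Montanari, 2018; Chen et al., 2026). These methods use independence that a JL transform need not have. Chen et al. also prove that $\Omega(s^2)$ rows are needed if the signal and noise may depend on the matrix. Our signal, including its noise coordinates, is independent of the matrix. Price et al. (2017) showed that sketched least squares lacks an entrywise guarantee for some subspace embeddings. Our lower bound covers all estimators.

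**Techniques.** Controlling selection bias by randomization and information goes back to Dwork et al. (2015) and Russo and Zou (2016). We combine this idea with Maurey's sampling argument (Pisier, 1981). Our lower bound hides small entries by the second-moment method for sparse regression (Ingster et al., 2010). The new ingredients are the bound on averaged kernel vectors in Lemma 3 and the random-walk construction of Section 4.

## 3 Entrywise Recovery from Any JL Transform

### 3.1 Notations and Definitions

Let $L=\log(ed)$ and $G=U^\top U-I$. Let $\Sigma_k$ be the set of vectors with at most $k$ nonzero entries, all of them candidates. We write $P_T$ for the projection onto the coordinates in $T$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{KL}$ for relative entropy. The letters $c,C$ denote positive absolute constants that may change from line to line. A *decoder* is a measurable, possibly randomized, function of $(U,y)$.

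**Definition 1 (JL transform).** A random matrix $U$ is an *$N$-JL transform* if, for every unit vector $b$ and every $0<\delta\le1$,
$$\Pr\big(\big|\|Ub\|^2-1\big|>\delta\big)\le2e^{-N\delta^2}.$$

An $n$-row Gaussian matrix with entries of variance $1/n$ has $N=n/8$. The following lemma is standard. All lemmas are proved in the appendix.

**Lemma 1.** *Let $V$ be a fixed subspace of dimension at most $m$, and let $\tau\ge1$. Suppose $\delta=C_0\sqrt{(m+kL+\tau)/N}\le1$, where $C_0$ is an absolute constant. Then, with probability at least $1-e^{-\tau}$,*
$$|\langle a,Gb\rangle|\le\delta\|a\|\|b\|\qquad\text{for all }a,b\in V+\Sigma_k.$$

**Remark 1:** *Two independent* JL transforms with $N\ge CsL$ already give (2). Use the first to find $h\in\Sigma_s$ minimizing $\|y_1-U_1h\|$, so that $\|x-h\|\le4\sigma_s(x)$. Then $h+U_2^\top(y_2-U_2h)$ has entrywise error $O(\sqrt{L/N})\,\sigma_s(x)$ by Lemma 1. The difficulty in our problem is that there is only one transform.

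### 3.2 Algorithm and Main Results

Given a prior $\pi$, *posterior sampling* returns a draw $x'$ from the conditional law of $x$ given $(U,y)$.

**Theorem 1.** *Let $U$ be an $N$-JL transform with $N\ge CsL$. Let $x\sim\pi$ be independent of $U$, with $\sigma_s(x)\le1$ almost surely. Then, with probability at least $1-e^{-3L}$, posterior sampling satisfies*
$$\|x'-x\|_{\infty,d}\le C\rho .$$

**Theorem 2.** *Let $U$ be an $N$-JL transform with $N\ge CsL$. There is a decoder, depending only on $s$, $d$ and the law of $U$, such that for every $x\in\mathbb R^D$, with probability at least $1-1/d$,*
$$\|\hat x-x\|_{\infty,d}\le C\rho\,\sigma_s(x).$$
*In particular, (2) holds when $N\ge Cs^{5/4}L$.*

**Remark 2:** When $N\ge s^{5/4}L$, the third term of (3) is at most the second.

**Remark 3:** The idea of the proof is as follows. The difference $x-x'$ lies in $\ker U$, and so do its conditional averages given $U$. Such an average must be short if the averaging measure carries little information about $U$. We would like to condition on the locations of the large entries, but these may carry $sL$ nats. We therefore condition on a randomized support of a smoothed soft threshold, which carries only $O(\sqrt s\,L)$ nats.

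### 3.3 Proof of Theorem 1

Put
$$\alpha=\sqrt{L/N},\qquad \epsilon=\sqrt s\,\alpha,\qquad\lambda_0=s^{-1/2},\qquad\lambda_1=\max(\lambda_0,\,s^{1/4}\alpha).$$
By assumption, $\epsilon$ is at most a small absolute constant. Define the smoothed soft threshold by
$$\phi(u)=\tfrac\pi2\min\{1,(|u|-1)_+\},\qquad \eta_\lambda(u)=\int_0^u\sin^2\phi(t/\lambda)\,dt .$$
For a vector $x$, let $\eta_\lambda(x)$ apply this function to the candidates and set the other entries to zero.

The function $\eta_\lambda$ vanishes on $[-\lambda,\lambda]$, and $|u-\eta_\lambda(u)|\le\min(|u|,2\lambda)$. If $\sigma_s(x)\le1$ and $\lambda\ge\lambda_0$, then at most $2s$ candidates exceed $\lambda$ in magnitude. Therefore
$$\eta_\lambda(x)\in\Sigma_{2s},\qquad\|x-\eta_\lambda(x)\|\le3\sqrt s\,\lambda.\tag{4}$$

Call $(U,x)$ *regular* if
$$|\langle a,Gb\rangle|\le C\epsilon\|a\|\|b\|\quad\text{for all }a,b\in\mathbb Rx+\Sigma_{4s},\tag{5}$$
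$$\|G(x-\eta_{\lambda_1}(x))\|_{\infty,d}\le C\epsilon\lambda_1 .\tag{6}$$
Apply Lemma 1 with $\tau=10L$, first with $k=4s$ and then with $k=1$. Together with (4), this shows that regularity fails with probability at most $2e^{-10L}$. Note that (5) gives $\frac12\|a\|\le\|Ua\|\le2\|a\|$ on $\mathbb Rx+\Sigma_{4s}$.

The triples $(U,x,x')$ and $(U,x',x)$ have the same law, so the same probability bound holds for $(U,x')$. Write $\Delta=x-x'$. Then $U\Delta=0$, and hence $\Delta=-G\Delta$.

**Proposition 1.** *If $(U,x)$ and $(U,x')$ are regular, then $\|\Delta\|\le5$, and $\|P_S\Delta\|\le C\epsilon$ for every $S\subseteq[d]$ with $|S|\le4s$.*

*Proof.* Write $\Delta=a-b$, where $a=x-(x')^s$ and $b=x'-(x')^s$. Then $\|b\|\le1$ and $\|a\|\le2\|Ua\|=2\|Ub\|\le4$. For a unit vector $u\in\Sigma_{4s}$, condition (5) gives
$$|\langle u,\Delta\rangle|\le|\langle u,Ga\rangle|+|\langle u,Gb\rangle|\le C\epsilon.\qquad∎$$

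We next define the randomized support. Let $\mathsf Q_\lambda(x,x')$ be the law of a random set $T\subseteq[d]$ that contains each $j$ independently with probability
$$q_j=\int_0^1\eta_\lambda'(x_j'+t\Delta_j)\,dt .$$
This law is symmetric in $x$ and $x'$, and it satisfies
$$\mathbb E_T\,P_T\Delta=\eta_\lambda(x)-\eta_\lambda(x').\tag{7}$$

**Lemma 2.** *Let $\lambda\ge\lambda_0$. There is a law $\mathsf R_\lambda(x)$ on subsets of $[d]$, of full support and depending only on $x$ and $\lambda$, such that under the hypothesis of Proposition 1,*
$$\mathrm{KL}\big(\mathsf Q_\lambda(x,x')\,\|\,\mathsf R_\lambda(x)\big)\le CL(1+\epsilon^2/\lambda^2).$$
*Moreover, a set $T\sim\mathsf Q_\lambda(x,x')$ satisfies $|T|\le4s$, and $|x_j|\le2\lambda+|\Delta_j|$ for all $j\in[d]\setminus T$.*

The key lemma bounds kernel vectors that are averages.

**Lemma 3.** *Fix a probability measure $\varpi$ on $\mathbb R^D$. With probability at least $1-e^{-cN}$, the matrix $U$ has the following property. Let $(r,\zeta)$ be any random pair, whose law may depend on $U$, with $|\zeta|\le1$, $\|r\|\le B$ and $\|Ur\|\le B$. Put $K=\mathrm{KL}(\mathrm{law}(r)\,\|\,\varpi)$. If*
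$$v=h+f+\mathbb E[\zeta r]\in\ker U,\qquad h\in\Sigma_{4s},\quad f\in\Sigma_d,$$
*then*
$$\|v\|\le CB\sqrt{(1+K)/N}+C\alpha\|f\|_1 .$$

*Proof of Theorem 1.*

**Step 1: A reference law.** Let $R$ be the following law, which does not involve $U$. Draw $x\sim\pi$. Given $x$, draw independently a uniform index $i\in[d]$ and sets $T_1\sim\mathsf R_{\lambda_1}(x)$ and $T_0\sim\mathsf R_{\lambda_0}(x)$. Put
$$Z_1=(i,T_1),\qquad r_1=2(x-\eta_{\lambda_0}(x)),$$
$$Z_0=(i,T_1,T_0),\qquad r_0=2(I-P_{T_0})x .$$

For $p\in\{0,1\}$ and each value of $Z_p$ whose sets have size at most $4s$, apply Lemma 3 with $\varpi$ the $R$-law of $r_p$ given that value. There are at most $2e^{9sL}$ such values. Since $N\ge CsL$, all the conclusions hold together with probability at least $1-e^{-10L}$.

**Step 2: Conditioning on failure.** Let $\beta>0$ satisfy $\Pr(\|\Delta\|_{\infty,d}>\beta)>e^{-3L}$. We must show that $\beta\le C\rho$.

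Let $E$ be the event that $\|\Delta\|_{\infty,d}>\beta$, both pairs are regular, and the conclusions of Step 1 hold. Then
$$\Pr(E)\ge e^{-3L}-5e^{-10L}\ge e^{-4L}.$$

Define a law $Q$ as follows. Draw $(U,x,x')$ conditionally on $E$. Let $i$ be the first candidate that maximizes $|\Delta_i|$, and let $\zeta=\operatorname{sign}\Delta_i$. Draw $T_p\sim\mathsf Q_{\lambda_p}(x,x')$ independently for $p=0,1$. All expectations below are under $Q$.

Exchanging $x$ and $x'$ preserves $Q$ and $(U,i,T_1,T_0)$, and reverses $\zeta$. So, for $p=0,1$ and any function $F$ that is bounded under $Q$,
$$\mathbb E\big[\zeta\,(F(x,Z_p)-F(x',Z_p))\mid U,Z_p\big]=2\,\mathbb E[\zeta F(x,Z_p)\mid U,Z_p].\tag{8}$$

**Step 3: Information bounds.** Let $\mu$ be the original law of $U$, and put
$$K_p=\mathrm{KL}(Q_{x\mid U,Z_p}\,\|\,R_{x\mid Z_p}).$$
Applying the chain rule in two orders gives
$$\mathbb EK_p\le\mathrm{KL}(Q_{U,x,Z_p}\|\,\mu\otimes R_{x,Z_p})=\mathrm{KL}(Q_{U,x}\|\,\mu\otimes\pi)+\mathbb E\,\mathrm{KL}(Q_{Z_p\mid U,x}\|R_{Z_p\mid x}).$$

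The first term on the right is at most $\log(1/\Pr(E))\le4L$, because $x$ and $U$ were independent before conditioning. For the second, convexity allows us to condition on $x'$ as well. The index then costs $\log d$, and Lemma 2 bounds the cost of each set. Hence
$$\mathbb EK_1\le CL(1+\epsilon^2/\lambda_1^2),\qquad\mathbb EK_0\le CL(1+s\epsilon^2).\tag{9}$$

**Step 4: Two averaged kernel vectors.** Define
$$w=\mathbb E[\zeta\Delta\mid U,Z_0],\qquad v=\mathbb E[\zeta\Delta\mid U,Z_1].$$
Both lie in $\ker U$.

Lemma 2 and Proposition 1 give
$$\|(I-P_{T_0})x\|\le1+2\sqrt s\,\lambda_0+C\epsilon\le4 .$$
Thus $\|r_0\|\le8$, while $\|r_1\|\le6$ by (4). Both vectors lie in $\mathbb Rx+\Sigma_{4s}$, so by (5) we may take $B=16$ in Lemma 3.

By (8), $w=P_{T_0}w+\mathbb E[\zeta r_0\mid U,Z_0]$. Lemma 3 with $f=0$, followed by Jensen's inequality and (9), gives
$$\mathbb E\|w\|\le C\alpha(1+\sqrt s\,\epsilon)=C(\alpha+\epsilon^2).\tag{10}$$

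By (8) again, $v=f+\mathbb E[\zeta r_1\mid U,Z_1]$, where by (7)
$$f=\mathbb E\big[\zeta(\eta_{\lambda_0}(x)-\eta_{\lambda_0}(x'))\mid U,Z_1\big]=\mathbb E[\zeta P_{T_0}\Delta\mid U,Z_1]=\mathbb E[P_{T_0}w\mid U,Z_1].$$
Since $|T_0|\le4s$, we have $\mathbb E\|f\|_1\le2\sqrt s\,\mathbb E\|w\|$. Lemma 3 with $h=0$, together with (9) and (10), now gives
$$\mathbb E\|v\|\le C\big(\alpha+\alpha\epsilon/\lambda_1+\epsilon^3\big).\tag{11}$$

**Step 5: The largest entry.** We have $\|\Delta\|_{\infty,d}=\zeta\Delta_i=-\zeta\langle Ge_i,\Delta\rangle$. By (6) for $x$ and $x'$, replacing $\Delta$ by $\eta_{\lambda_1}(x)-\eta_{\lambda_1}(x')$ in the inner product changes it by at most $C\epsilon\lambda_1$. Using (7), we obtain
$$\beta\le\mathbb E\|\Delta\|_{\infty,d}\le C\epsilon\lambda_1-\mathbb E\langle Ge_i,\zeta P_{T_1}\Delta\rangle=C\epsilon\lambda_1-\mathbb E\langle P_{T_1}Ge_i,v\rangle .$$
The last equality holds because $P_{T_1}Ge_i$ is a function of $(U,Z_1)$. Its norm is at most $C\epsilon$ by (5). So (11) yields
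$$\beta\le C\big(\epsilon\lambda_1+\epsilon\alpha+\alpha\epsilon^2/\lambda_1+\epsilon^4\big)\le C\big(\alpha+s^{3/4}\alpha^2+s^2\alpha^4\big)=C\rho.\qquad∎$$

**Remark 4:** The last two terms of (3) come entirely from not knowing the support. Suppose $\|(I-P_S)x\|\le1$ for a fixed set $S$ of $s$ candidates. Take $T_0=S$ and condition only on $(U,i)$. Then $\mathbb EK_0\le CL$, and the same argument gives $\beta\le\mathbb Ew_i\le\mathbb E\|w\|\le C\alpha$.

### 3.4 Proof of Theorem 2

We first treat signals in $\mathcal X=\{\sigma_s\le1/2\}$, using the minimax theorem. Let $\rho'=C\rho$ be the bound in Theorem 1.

Take $g\sim\mathcal N(0,\vartheta^2I_D)$, with $\vartheta>0$ so small that the event $\|g\|\le\min(1/2,\rho')$ has probability at least $1-e^{-3L}$. The decoder begins by adding $Ug$ to $y$. Let $\mathbb P_x$ be the law of $(U,U(x+g))$. Every $\mathbb P_x$ is absolutely continuous with respect to $\mathbb P_0$.

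Let $\mathcal D$ be the set of families $\psi=(\psi_a)_{a\in\rho'\mathbb Z^d}$ in $L^\infty(\mathbb P_0)$ with $\psi_a\ge0$ and $\sum_a\psi_a\le1$. We read $\psi_a$ as the probability of returning $a$. The set $\mathcal D$ is convex, and it is compact in the product of the weak-* topologies. The success probability
$$F(\psi,x)=\sum_{a:\ \|a-x\|_{\infty,d}\le3\rho'}\int\psi_a\,d\mathbb P_x$$
is a finite sum, so it is continuous and affine in $\psi$.

Fix a finitely supported prior on $\mathcal X$. Let $\pi$ be the law of $x+g$ conditioned on the event above. Theorem 1 applies to $\pi$. Posterior sampling for $\pi$, followed by rounding to the grid, therefore gives a $\psi$ with $\mathbb E_xF(\psi,x)\ge1-2e^{-3L}$.

We use the minimax theorem of Fan (1953): for a function that is affine in each of two variables on convex sets, and continuous in the first on a compact set, $\max\inf=\inf\max$. It yields a single $\psi$ with $F(\psi,x)\ge1-2e^{-3L}$ for all $x\in\mathcal X$.

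Now let $x$ be arbitrary, and compute $\hat\sigma=\min_{h\in\Sigma_s}\|y-Uh\|$. On the event (5), which does not require $\sigma_s(x)\le1$, we have $\sigma_s(x)/2\le\hat\sigma\le2\sigma_s(x)$. If $\hat\sigma=0$, return the minimizer, which equals $x$. Otherwise, let $b$ be the power of two in $[4\hat\sigma,8\hat\sigma)$, apply $\psi$ to $y/b$, and multiply the result by $b$.

The number $b$ is one of the three powers of two in $[2\sigma_s(x),16\sigma_s(x))$, and $x/b\in\mathcal X$ for each of them. By a union bound, the error is at most $48\rho'\sigma_s(x)$, except with probability $6e^{-3L}+e^{-10L}\le1/d$. ∎

## 4 A JL Transform That Is Hard for Every Decoder

### 4.1 Construction and Main Result

**Theorem 3.** *Let $s\ge C$, $n\ge s$ and $d\ge Cs^2$. There are a finite $D$ and a $cn$-JL transform $U\in\mathbb R^{(n+1)\times D}$ with the following property. For every decoder there is a fixed $x$, with $1\le\sigma_s(x)\le2$, such that*
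$$\Pr\Big(|\hat x_1-x_1|\ge\frac{s^{3/4}}{96\,n}\Big)\ge\frac13 .$$

**Remark 5:** Theorem 3 rules out (2) when $n\le cs^{5/4}$. The term $n^{-1/2}$ is already necessary for Gaussian matrices, where the non-candidates can supply white noise of variance $1/n$. So, for $d\ge Cs^2$ and $N\asymp n\ge Cs^{5/4}L$, the rate in Theorem 2 is optimal over JL transforms up to a factor $O(L)$.

The idea is that one noise coordinate makes some amplitudes of the signal take a step of a centered random walk. Centering keeps the JL property. The histogram of amplitudes changes only at its two ends. At the top the change is lost in counting noise, and at the bottom it imitates a shift of $x_1$.

**Signs.** Let $J=\{2,\dots,d\}$, and form $d'=\lfloor(d-1)/2\rfloor$ disjoint pairs in $J$. Give the two sites of each pair opposite signs $\xi_j=\pm1$, uniformly and independently over pairs. A leftover site gets $\xi_j=0$. Put $J_\pm=\{j:\xi_j=\pm1\}$.

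**Particles.** Put
$$M=\lceil2s^{1/4}\rceil,\qquad\kappa=\frac s{8M},\qquad t=\frac\kappa{2n},\qquad q_m=\frac{M-m}{2M}\quad(1\le m\le M).$$
A *configuration* $\omega$ is a finite multiset of particles $(j,m)$, where $j$ is a paired site and $m\in[M]$ is a level. It encodes the vector
$$h(\omega)=n^{-1/2}\sum_{(j,m)\in\omega}m\,e_j .$$
Let $\Omega$ be the finite set of configurations with at most $s-1$ particles, no two of them in the same pair.

**Jumps.** Given $\xi$ and $\theta\in\{\pm1\}$, a *$\theta$-step* moves the particles independently. A particle $(j,m)$ with $j\in J_\theta$ goes to each of the levels $m\pm1$ with probability $q_m$, and otherwise stays. All other particles stay. A particle that reaches level $0$ is removed. If $\omega'$ is the result, we call $\nu=h(\omega')-h(\omega)$ the *jump vector*.

Let $\omega\in\Omega$. After averaging over $\xi$, the particles of $\omega$ jump independently, with probabilities $q_m$. Hence
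$$\gamma_\omega^2:=1-\mathbb E\|\nu\|^2=1-\frac1n\sum_{(j,m)\in\omega}q_m\in[\tfrac12,1].$$

**The matrix.** The non-candidate coordinates consist of *labels* $\ell=(\omega,\theta,p)\in\Omega\times\{\pm1\}\times[\Lambda]$ and a block $Z$ of $n$ further coordinates. The integer $\Lambda$ is chosen below.

Given $\xi$, draw independently for each label $\ell=(\omega,\theta,p)$ the jump vector $\nu_\ell$ of a $\theta$-step from $\omega$, and set $\gamma_\ell=\gamma_\omega$. Let $\Gamma$ be an independent matrix with $n$ rows and i.i.d. $\mathcal N(0,1/n)$ entries, with columns indexed by $J$ and the labels. For $b=(b_1,b_J,(b_\ell),b_Z)$, put $X=\sum_\ell b_\ell\nu_\ell$ and define
$$Ub=\Big(b_1+n^{-1/2}\langle\xi,b_J+X\rangle,\ \ \Gamma\big(b_J+X+\textstyle\sum_\ell\gamma_\ell b_\ell e_\ell\big)+b_Z\Big).\tag{12}$$

**Lemma 4.** *For every $\Lambda$, the matrix $U$ is a $cn$-JL transform, where $c$ is an absolute constant.*

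### 4.2 Proof of Theorem 3

Let $\Pi$ be the Poisson law on configurations with the following intensity at each paired site: $\kappa/d'$ at each level $m<M$, and $s/(8d')$ at level $M$. It does not depend on $\xi$. The expected number of particles is at most $s/2$.

**Proposition 2.** *Let $\omega\sim\Pi$, and let $\omega'$ result from a $\theta$-step. Given $\xi$, the configuration $\omega'$ is Poisson. At each level its intensity is uniform on each of $J_\pm$, with the following total means.*

| | level $1$ | each level $2,\dots,M-1$ | level $M$ |
|---|---|---|---|
| $J_\theta$ | $\kappa/2$ | $\kappa$ | $s/8+\kappa/(2M)$ |
| $J_{-\theta}$ | $\kappa$ | $\kappa$ | $s/8$ |

*Proof.* Independent displacement preserves the Poisson property, and nothing moves on $J_{-\theta}$. On $J_\theta$, the mean at a level $2\le m<M$ is $\kappa(1-2q_m+q_{m-1}+q_{m+1})=\kappa$, since $q_m$ is affine in $m$ and $q_M=0$. At level $1$ it is $\kappa(1-2q_1+q_2)=\kappa/2$. At level $M$ it is $s/8+\kappa q_{M-1}$. ∎

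*Proof of Theorem 3.* For each $\theta=\pm1$ we define a prior, independent of $U$. Draw $\omega$ from $\Pi$ conditioned on $\Omega$. Given $\omega$, draw independently $p$ uniform in $[\Lambda]$, $u$ uniform in $[-t/2,t/2]$, and $z\sim\mathcal N(0,(2-\gamma_\omega^2)I_n/n)$ on the block $Z$. With $\ell=(\omega,\theta,p)$, set
$$x=(\theta t+u)e_1+h(\omega)+e_\ell+z .$$
Then $\sigma_s(x)^2=1+\|z\|^2$, which lies in $[1,4]$ with probability at least $0.99$. By (12), the observation $y=(y_0,\tilde y)$ is
$$y_0=\theta t+u+n^{-1/2}\langle\xi,h(\omega)+\nu_\ell\rangle,\qquad\tilde y=\Gamma(h(\omega)+\nu_\ell)+\gamma_\omega\Gamma e_\ell+z .$$

We modify the joint law of $(U,y)$ four times. Each modification costs at most $0.01$ in total variation, once $\Lambda$ and the constant $C$ in the theorem are large enough.

**Step 1: Fresh jumps.** Fix $\xi$, $\Gamma_J$, $\omega$ and $\theta$. Given $U$, the density of $y$ is an average of $\Lambda$ densities, one for each $p$. As functions of the label columns, these densities are i.i.d. By the law of large numbers and dominated convergence, the expected $L^1$ distance between their average and their mean tends to zero as $\Lambda\to\infty$. For large $\Lambda$ we may therefore replace $y$ by
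$$y_0=\theta t+u+n^{-1/2}\langle\xi,h(\omega')\rangle,\qquad\tilde y=\Gamma_Jh(\omega')+\mathcal N(0,2I_n/n),$$
where $\omega'$ comes from a fresh $\theta$-step. The label columns are now independent of $(\theta,y)$ given $(\xi,\Gamma_J)$, and we discard them.

**Step 2: Removing the conditioning.** Under $\Pi$, the probability of more than $s-1$ particles is at most $e^{-cs}$. The probability that two particles share a pair is at most $s^2/(8d')$. So we may take $\omega\sim\Pi$, and Proposition 2 applies.

Split $h(\omega')=h_1+h_{\ge2}$ into the contributions of level $1$ and of the higher levels. These are independent given $\xi$. Let $A_\pm$ be the number of level-one particles in $J_\pm$.

**Step 3: The first measurement.** We have
$$y_0=u+W+n^{-1/2}\langle\xi,h_{\ge2}\rangle,\qquad W=\theta t+(A_+-A_-)/n .$$
By Proposition 2, $\mathbb EW=0$ and $\mathbb EW^2=3\kappa/(2n^2)$. The variable $u$ is uniform on an interval of length $t$ and appears nowhere else in the data. So deleting $W$ costs at most $\mathbb E|W|/t\le\sqrt{6/\kappa}$.

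**Step 4: The other measurements.** Condition on $\xi$, $u$, the higher-level particles and $A_\pm$. Except on an event whose probability tends to zero as $s$ grows, $A_++A_-\le2\kappa$ and the level-one particles occupy distinct sites. Then $h_1=\mathbf 1_A/\sqrt n$, where $A$ is the union of uniform subsets of $J_\pm$ of sizes $A_\pm$.

We compare $(\Gamma_J,\ \tilde y-\Gamma_Jh_{\ge2})$ with the null law in which the second component is independent of $\Gamma_J$ and distributed as $\mathcal N(0,(2+|A|/n)I_n/n)$.

For a fixed $A$, Mehler's formula writes the likelihood ratio of one row as
$$\sum_{r\ge0}\varrho^rH_r(g_A)H_r(g),\qquad\varrho^2=\frac{|A|}{2n+|A|}.$$
Here $H_r$ are the orthonormal Hermite polynomials, $g_A$ is the standardized sum of that row over $A$, and $g$ is the standardized observation. For two sets $A,A'$ with overlap $o$, the null expectation of the product of the full likelihood ratios is therefore
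$$\Big(1-\frac o{2n+|A|}\Big)^{-n}\le\Big(1+\frac o{2n}\Big)^n\le e^{o/2}.$$

For independent $A$ and $A'$, the overlap is a sum of two independent hypergeometric variables. Their exponential moments are at most those of the corresponding binomials (Hoeffding, 1963). The $\chi^2$ divergence from the null law is thus at most $\exp(4\kappa^2/d')-1$. This tends to zero as $s$ grows, because $\kappa\le s^{3/4}$. So we may pass to the null law.

**Step 5: Comparing the hypotheses.** The data are now generated, by a rule that does not involve $\theta$, from $\xi$, the higher-level particles and the total $A_++A_-$. This total is Poisson with mean $3\kappa/2$ under both hypotheses, and the levels $2,\dots,M-1$ also have the same law under both.

Only the two counts at level $M$ differ. Since $\mathrm{KL}(\mathrm{Poi}(a)\|\mathrm{Poi}(b))\le(a-b)^2/b$, their relative entropy is at most
$$\frac{2(\kappa/2M)^2}{s/8}=\frac s{16M^4}\le\frac1{256}.$$
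By Pinsker's inequality, their total variation distance is at most $0.05$.

Consequently, the original laws of $(U,y)$ under $\theta=\pm1$ are within $2(0.04)+0.05=0.13$. For uniform $\theta$, every test errs with probability at least $0.43$.

If $|\hat x_1-x_1|<t/2$, then $\operatorname{sign}\hat x_1=\theta$. So, with probability at least $0.42$, we have both $|\hat x_1-x_1|\ge t/2$ and $\sigma_s(x)\le2$. By averaging, some fixed $x$ has this property with probability at least $1/3$. Finally, $t/2=s/(32Mn)\ge s^{3/4}/(96n)$. ∎

## 5 Conclusions

In this paper, we have determined, up to a logarithm, how many rows the JL property alone needs for $\ell_\infty/\ell_2$ recovery in unrestricted ambient dimension. Every JL transform of optimal dimension admits such recovery with $O(s^{5/4}\log d)$ rows, and some transforms require $\Omega(s^{5/4})$ rows. So JL transforms are interchangeable for the aggregate bound (1), but not for its entrywise counterpart. Two questions remain open: whether the exponent drops below $5/4$ when $D$ is polynomial in $d$, and whether the rate (3) can be attained efficiently.

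## Appendix A. Proof of Lemma 1

Any two vectors of $V+\Sigma_k$ lie in one of at most $d^{2k}$ fixed subspaces, each of dimension at most $m+2k$. The unit sphere of each subspace has a $1/4$-net with at most $9^{m+2k}$ points. The norm of a symmetric bilinear form on the subspace is at most twice the largest absolute value of its quadratic form on the net. The failure probability is therefore at most
$$2d^{2k}9^{m+2k}e^{-N\delta^2/4},$$
which is at most $e^{-\tau}$ when $C_0$ is large enough. ∎

## Appendix B. Proof of Lemma 2

Let $S=\{j\le d:\max(|x_j|,|x_j'|)>\lambda\}$, so that $|S|\le4s$. By the mean value theorem, $q_j=\sin^2a_j$, where $a_j=\phi(u_j/\lambda)$ for some $u_j$ between $x_j$ and $x_j'$.

Outside $S$ we have $q_j=0$, so $T\subseteq S$. If $q_j<1$, then $|u_j|<2\lambda$, and so $|x_j|\le2\lambda+|\Delta_j|$. This proves the last two claims.

Let $b_j$ be the point of $[\frac1{2d},\frac\pi2-\frac1{2d}]$ nearest to $\phi(x_j/\lambda)$. Let $\mathsf R_\lambda(x)$ include each $j$ independently with probability $\sin^2b_j$. Then
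$$|a_j-b_j|\le\frac{\pi}{2\lambda}|\Delta_j|\,\mathbf 1_{j\in S}+\frac1{2d}.$$

The likelihood ratio of the two Bernoulli laws at $j$ is at most $Cd^2$. We use the elementary inequality
$$z\log z-z+1\le C(1+\log_+z)(\sqrt z-1)^2\qquad(z\ge0).$$
It bounds their relative entropy by
$$CL\big[(\sin a_j-\sin b_j)^2+(\cos a_j-\cos b_j)^2\big]\le CL(a_j-b_j)^2 .$$
Summing over $j$ and using $\|P_S\Delta\|\le C\epsilon$ completes the proof. ∎

## Appendix C. Proof of Lemma 3

Put $\tau=c_1N$, $m_0=\lfloor\tau\rfloor$ and $k=\lfloor\tau/L\rfloor$, where $c_1$ satisfies $C_0\sqrt{4c_1}\le3/4$. Since $N\ge CsL$, we have $k\ge4s$ and $\tau\ge6$.

Call a tuple $(r^{(1)},\dots,r^{(m)})$ *good* for $U$ if
$$\tfrac12\|a\|\le\|Ua\|\le2\|a\|\qquad\text{for all }a\in\operatorname{span}(r^{(1)},\dots,r^{(m)})+\Sigma_{2k}.$$
By Lemma 1, each fixed $m_0$-tuple is bad with probability at most $e^{-\tau}$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-\tau/2}$ over $U$, the bad $m_0$-tuples have $\varpi^{\otimes m_0}$-measure at most $e^{-\tau/2}$.

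Fix such a $U$. Subtuples of good tuples are good, so the same bound holds for every $m\le m_0$. In particular the empty tuple is good, and $\|Ue_j\|\le2$ for all $j\le d$.

**Approximating the average.** We may assume $K<\infty$. Put $m=\lfloor\tau/(8(1+K))\rfloor$, and suppose first that $m\ge1$. Draw $m$ independent copies $(r^{(a)},\zeta^{(a)})$ of $(r,\zeta)$.

For any laws $P,P'$ and any event $A$, we have $P(A)\le(\mathrm{KL}(P\|P')+\log2)/\log(1/P'(A))$. So the sampled tuple is bad with probability at most
$$\frac{mK+\log2}{\tau/2}\le\frac12 .$$

Let $\bar r=\frac1m\sum_a\zeta^{(a)}r^{(a)}$. The quantity
$$\|\bar r-\mathbb E\zeta r\|^2+\|U(\bar r-\mathbb E\zeta r)\|^2$$
has mean at most $2B^2/m$, so it is at most $8B^2/m$ with probability at least $3/4$. Hence there is a good tuple whose span contains a vector $\bar r$ with
$$\|\bar r-\mathbb E\zeta r\|+\|U(\bar r-\mathbb E\zeta r)\|\le CB\sqrt{(1+K)/N}.$$
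If $m=0$, then $1+K>\tau/8$, and the same bound holds with the empty tuple and $\bar r=0$.

**Approximating $f$.** If $f=0$, take $\bar f=0$. Otherwise, average $k$ independent copies of the vector that equals $\|f\|_1\operatorname{sign}(f_j)e_j$ with probability $|f_j|/\|f\|_1$. Some outcome $\bar f\in\Sigma_k$ satisfies
$$\|f-\bar f\|^2+\|U(f-\bar f)\|^2\le5\|f\|_1^2/k\le C\alpha^2\|f\|_1^2 .$$

**Conclusion.** The vector $\bar v=h+\bar f+\bar r$ lies in the span of the good tuple plus $\Sigma_{2k}$. Since $Uv=0$,
$$\|v\|\le\|v-\bar v\|+2\|U\bar v\|=\|v-\bar v\|+2\|U(\bar v-v)\| .$$
The two approximation bounds give the claim. ∎

## Appendix D. Proof of Lemma 4

Fix a unit vector $b$. Call a random variable $Y$ *small* if $\Pr(|Y|>\delta)\le Ce^{-cn\delta^2}$ for all $0<\delta\le1$. Sums and products of boundedly many small variables are small, and so are bounded multiples. It suffices to show that $\|Ub\|^2-1$ is small, because the prefactor can be reduced to $2$ by decreasing $c$.

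Condition on $\xi$ and on which particles jump, for every label. The directions of the jumps are then independent uniform signs. So the entries $X_j$ are independent Rademacher sums, with variances $v_j$ that satisfy
$$v_j\le\frac1n,\qquad\sum_jv_j=\sum_\ell b_\ell^2\|\nu_\ell\|^2\le\frac sn\le1,\qquad\sum_jv_j^2\le\frac1n .$$
By Hoeffding's inequality, $\langle b_J,X\rangle$ and $n^{-1/2}\langle\xi,X\rangle$ are small. By Bernstein's inequality for the variables $X_j^2-v_j$, so is $\|X\|^2-\sum_\ell b_\ell^2\|\nu_\ell\|^2$.

Now remove the conditioning. By Hoeffding's inequality over the pairs, $n^{-1/2}\langle\xi,b_J\rangle$ is small. Each $n\|\nu_\ell\|^2$ is a sum of at most $s$ independent indicators, so $\|\nu_\ell\|^2-\mathbb E\|\nu_\ell\|^2$ is sub-Gaussian with variance proxy $s/(4n^2)\le1/n$. By convexity of the exponential, the same proxy holds for
$$\sum_\ell b_\ell^2\big(\|\nu_\ell\|^2-\mathbb E\|\nu_\ell\|^2\big),$$
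which is therefore small.

It follows that the square of the first entry of (12) equals $b_1^2$ plus a small variable. Put $a=b_J+X+\sum_\ell\gamma_\ell b_\ell e_\ell$. By the definition of $\gamma_\ell$, the variable
$$\|a\|^2-\|b_J\|^2-\sum_\ell b_\ell^2$$
is also small. Finally, $\Gamma$ is independent of $a$, so Gaussian concentration shows that $\|\Gamma a+b_Z\|^2-\|a\|^2-\|b_Z\|^2$ is small. Adding these three statements proves the lemma. ∎
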